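# EXISTENCE OF PARETO OPTIMAL MULTICLASS SUPPORT VECTOR MACHINES: A SHARP THRESHOLD AND NP-COMPLETENESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multiobjective multiclass support vector machine of Tatsumi, Hayashida, Kawachi and Tanino maximizes the geometric margins of all pairs of classes at once. Pareto optimal solutions are known to exist under a closedness assumption, which was expected to hold for almost all data. We ask when they actually exist. For every number $k\ge3$ of classes and every dimension $n\ge2$, we exhibit a nonempty open set of separable data with no Pareto optimal solution. For three classes, $n+2$ patterns suffice. This number is sharp: a fixed-point argument gives a Pareto optimal solution whenever the patterns are affinely independent, which covers the Gaussian kernel. Furthermore, we prove that deciding existence is NP-complete for every fixed $k\ge3$, and that three classes can produce a Pareto set whose number of connected components is exponential in the dimension. Existence is restored for all separable data if decision trees of linear machines are admitted.

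**Key words:** *multiclass classification, support vector machine, geometric margin, multiobjective optimization, existence of solutions, NP-completeness*

**Mathematics Subject Classification:** *62H30, 90C29, 90C32, 90C60*

## 1 Introduction

The *all together* support vector machine (SVM) assigns an affine function to each class and determines these functions by one quadratic program [18]. Tatsumi, Hayashida, Kawachi and Tanino [14] observed that this program need not maximize the distances from the patterns to the pairwise discriminant hyperplanes. They proposed a multiobjective model with these geometric margins as its objectives, together with solution methods based on second-order cone programming. The model was extended to kernels in [10] and is surveyed in [15]. Single-objective models that emphasize the worst pair of classes have also been studied [11, 13].

For two separable classes, a hyperplane of maximal margin always exists. For more classes, existence of a Pareto optimal solution is derived in [14] from a closedness assumption, which is expected there to hold for almost all problems. To our knowledge, it has not been asked which data actually admit a Pareto optimal solution, or whether such data can be recognized efficiently.

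We obtain three answers. First, the Pareto set is empty on a nonempty open set of separable data, for every $k\ge3$ and $n\ge2$. The conditional theorems of [14] are not contradicted, but their hypothesis is not generic. Second, a Pareto optimal solution always exists for affinely independent patterns, even when the closedness assumption fails. Hence, for $n\ge2$, existence is generic for $m$ patterns in $\mathbb R^n$ exactly when $m\le n+1$. Third, deciding existence is NP-complete for every fixed $k\ge3$, although prescribing lower bounds on all margins is a convex constraint. The obstruction to existence is that two classes may gain, against the other classes, by sharing one affine function.

Among general results, Ahmadi and Zhang [2] proved that testing attainment is NP-hard for nonconvex polynomial programs of low degree. Benoist [3] proved connectedness of the efficient set for continuous strictly quasiconcave objectives on a compact convex set. Without compactness, Hoa, Phuong and Yen [9] constructed linear fractional problems with as many components as objectives. These results do not settle the questions for the SVM model, where we find exponentially many components with three objectives. Our hardness construction draws on two earlier ideas: the exponentially long SVM solution paths of Gärtner, Jaggi and Maria [7], and the encoding of an NP-hard problem in a parametric solution path by Disser and Skutella [5].

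The remainder is arranged as follows. Section 2 describes the model and two small examples. Section 3 gives an existence criterion and the completion by decision trees. Section 4 establishes the threshold, Section 5 proves NP-completeness, and Section 6 concludes.

## 2 Multiobjective Model

### 2.1 Machines and Geometric Margins

The data consist of patterns $x^1,\dots,x^m\in\mathbb R^n$ with labels $y_i\in K=\{1,\dots,k\}$. Let $X_p\neq\emptyset$ be the set of patterns with label $p$, and let $R$ be the diameter of the set of all patterns. Inequalities between vectors are componentwise.

A *machine* is a tuple $f=(f_1,\dots,f_k)$ of affine functions $f_p(x)=w^{p\top}x+b^p$. We identify machines that differ by a common affine function, and denote the resulting vector space by $E$. For $p\ne q$, put

$$\ell_{pq}(f)=\|w^p-w^q\|,\qquad \sigma_{pq}(f)=\min\Big\{\min_{X_p}(f_p-f_q),\ \min_{X_q}(f_q-f_p)\Big\}.$$

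The function $\sigma_{pq}$ is concave and positively homogeneous, hence superadditive, and $\sigma_{pq}\le R\ell_{pq}/2$. When $\sigma_{pq}(f)>0$, the *geometric margin* is $d_{pq}(f)=\sigma_{pq}(f)/\ell_{pq}(f)$.

A machine is *separating* if every $\sigma_{pq}(f)$ is positive, and the data are *separable* if such a machine exists. Up to a choice of scale, the model of [14] is

$$\text{(M1)}\qquad \max\ d(f)=(d_{pq}(f))_{p<q}\quad\text{s.t. } f\text{ is separating}.$$

A separating machine $f$ is *Pareto optimal* if no separating $g$ satisfies $d(g)\ge d(f)$ and $d(g)\ne d(f)$. The standard all together model instead minimizes

$$Q(f)=\sum_{p<q}\ell_{pq}(f)^2$$

subject to $\sigma_{pq}(f)\ge1$ for all pairs. The *closedness assumption* [14, Assumption 3.5] amounts to saying that

$$\Theta=\{\gamma\mid 0<\gamma\le d(f)\text{ for some separating }f\}$$

is closed relative to the open positive orthant.

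If $\sigma_{pq}(f)\ge0$, then $f_p-f_q$ vanishes somewhere in the convex hull of the patterns, so $|b^p-b^q|\le \ell_{pq}(f)\max_i\|x^i\|$. In this case $\ell_{pq}(f)=0$ forces $f_p=f_q$. It also follows that the convex set

$$Z=\{f\in E\mid Q(f)\le1,\ \sigma_{pq}(f)\ge0\text{ for all }p<q\}\tag{2.1}$$

is compact.

### 2.2 Examples

Both of the following data sets are separable, and we shall see that neither has a Pareto optimal solution.

**Example 1:** Let $X_1=\{(0,1)\}$, $X_2=\{(1,1)\}$ and $X_3=\{(0,0),(1,0)\}$. The horizontal line at height $1/2$ is the best separator for both pairs $(1,3)$ and $(2,3)$. A separating machine can approach this line for both pairs, but cannot use it for both.

**Example 2:** Let $X_1=\{(3,1),(6,-1)\}$, $X_2=\{(4,0)\}$ and $X_3=\{(0,0)\}$. Here the best separators for $(1,3)$ and $(2,3)$ are different, so the failure does not come from a coincidence as in Example 1.

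## 3 Criterion for Existence

A nonzero machine $g\in E$ is called *coarse* if $g_p=g_q$ for at least one pair $p\ne q$, and $\sigma_{pq}(g)>0$ whenever $g_p\neq g_q$. Its *blocks* are the maximal sets of classes sharing one function. For $\gamma=(\gamma_{pq})>0$, define the closed convex cone

$$C(\gamma)=\{g\in E\mid \sigma_{pq}(g)\ge\gamma_{pq}\ell_{pq}(g)\text{ for all }p<q\}.$$

Every nonzero member of $C(\gamma)$ is separating or coarse. We call a separating machine $f$ *anchored* if $C(d(f))$ contains no coarse machine.

**Lemma 3.1.** *Suppose that $\sigma_{pq}(f),\sigma_{pq}(g)>0$ and $d_{pq}(g)\ge d_{pq}(f)$. Then $d_{pq}(f+g)\ge d_{pq}(f)$. Equality implies that $g_p-g_q$ is a positive multiple of $f_p-f_q$.*

*Proof.* With $\gamma=d_{pq}(f)$, we have

$$\sigma_{pq}(f+g)\ge\sigma_{pq}(f)+\sigma_{pq}(g)\ge\gamma\big(\ell_{pq}(f)+\ell_{pq}(g)\big)\ge\gamma\,\ell_{pq}(f+g).$$

In the case of equality, the hyperplanes of $f$, $g$ and $f+g$ all have margin $\gamma$ and the same oriented unit normal $u$. The margin of the hyperplane $u^\top x=\beta$ is

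$$\min\Big\{\min_{X_p}u^\top x-\beta,\ \beta-\max_{X_q}u^\top x\Big\},$$

which takes each value for at most two offsets $\beta$. If the offsets of $f$ and $g$ differed, that of $f+g$ would lie strictly between them, giving a third. □

**Theorem 3.2.** *Every Pareto optimal solution of* (M1) *is anchored. Conversely, for every anchored $f$ there is a Pareto optimal $f^*$ with $d(f^*)\ge d(f)$.*

*Proof.* Suppose that $f$ is Pareto optimal and $g\in C(d(f))$ is coarse. Then $f+g$ is separating and $d(f+g)\ge d(f)$ by Lemma 3.1, so equality holds. Choose $a\neq b$ and $q$ with $g_a=g_b\ne g_q$. By the lemma, $f_a-f_q$ and $f_b-f_q$ are both multiples of $g_a-g_q$, and hence so is $f_a-f_b$. But $g_a-g_q$ is positive on $X_a\cup X_b$, so no multiple of it separates these two classes. This is a contradiction.

If $f$ is anchored, the compact set $\{g\in C(d(f))\mid Q(g)=1\}$ consists of separating machines. A maximizer of $\sum_{p<q}d_{pq}$ on this set is Pareto optimal. □

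In Example 1, every separating machine has $d_{13},d_{23}\le1/2$, and a coarse machine with blocks $\{1,2\},\{3\}$ attains both bounds. Thus no machine is anchored, and the Pareto set is empty.

Next, we identify the missing solutions. A *tree machine* on a set of at least two classes consists of a separating or coarse machine on these classes, called its root, and a tree machine on each nonsingleton block of the root. The margin of a pair is its margin at the first node that distinguishes it.

Such nested limits are familiar from the compactification of configuration spaces [6]. The approximation of tree classifiers by linear machines appears in [4].

**Theorem 3.3.** *For separable data, the closure of $\Theta$ in the open positive orthant is*

$$\widehat\Theta=\{\gamma\mid0<\gamma\le d(T)\text{ for some tree machine }T\text{ on }K\}.$$

*Every tree machine is weakly dominated by one that is Pareto optimal among tree machines. The closedness assumption holds if and only if every Pareto optimal tree machine has a separating root.*

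*Proof.* For $S\subset K$, let $C_S(\gamma)$ be the cone $C(\gamma)$ for the classes in $S$ alone. We claim that $\gamma\in\widehat\Theta$ if and only if $C_S(\gamma)\ne\{0\}$ for every $S$ with $|S|\ge2$. For necessity, restrict to $S$ the machine at the deepest node containing $S$. For sufficiency, choose a nonzero member of $C_K(\gamma)$ as the root and continue in its blocks. This condition is closed in $\gamma>0$, by the compactness of (2.1) applied to $S$. Hence $\widehat\Theta$ is relatively closed.

Given $T$, extend the machine at each node by zero on the classes outside that node. Multiply it by $\epsilon^j$, where $j$ is the depth of the node, and call the sum $f^\epsilon$. If $p,q$ are first distinguished by a machine $g$ at depth $j$, then $\epsilon^{-j}(f^\epsilon_p-f^\epsilon_q)\to g_p-g_q$ as $\epsilon\downarrow0$. So $f^\epsilon$ is eventually separating and $d(f^\epsilon)\to d(T)$. This proves the first assertion. The second follows by maximizing the coordinate sum on the compact set $\{\gamma\in\widehat\Theta\mid\gamma\ge d(T)\}$.

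If all Pareto optimal trees have separating roots, then $\widehat\Theta=\Theta$. Conversely, suppose that $\widehat\Theta=\Theta$ and $T$ is Pareto optimal. Then $d(T)=d(f)$ for a Pareto optimal solution $f$ of (M1). The root of $T$ lies in $C(d(f))$, so it is separating by Theorem 3.2. □

## 4 Existence and Nonexistence

### 4.1 Antipodal Classes

For $\delta>0$, we call the data *$\delta$-antipodal* if, for every $a\ne b$, there is a unit vector $u$ such that $u^\top(x^i-x^j)\ge2\delta$ whenever $y_i=a\ne y_j$ or $y_i\neq b=y_j$. In other words, some direction puts class $a$ strictly above all other classes and class $b$ strictly below them.

The next proof adjusts the weights of a welfare function by a fixed-point argument, in the manner of Negishi [12].

**Theorem 4.1.** *For $\delta$-antipodal data,* (M1) *has a Pareto optimal solution $f$ such that*

$$d_{ab}(f)\ge\frac{2\delta}{k},\qquad \ell_{ab}(f)\ge\frac{4\delta}{kR}\max_{p<q}\ell_{pq}(f)\qquad(a\ne b).$$

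*Moreover, $f$ minimizes $Q(g)$ subject to $\sigma_{pq}(g)\ge\sigma_{pq}(f)$ for all pairs.*

*Proof.* For a pair $a,b$ with direction $u$, define a machine $g^{ab}$ as follows. Its $a$th function has gradient $u$, is at least $\delta$ on $X_a$, and is at most $-\delta$ on the other classes. Its $b$th function has gradient $-u$ and the same properties for $X_b$. The remaining functions are zero. Then

$$\sigma_{pq}(g^{ab})\ge\delta\,|\{p,q\}\cap\{a,b\}|.\tag{4.1}$$

In particular, the sum of these machines is separating.

Fix $\eta>0$, put $\omega_{pq}(f)=\ell_{pq}(f)^2+\eta$, and consider the continuous function

$$F(f,g)=\prod_{p<q}\sigma_{pq}(g)^{\omega_{pq}(f)}\qquad(f,g\in Z).$$

Its maximum over $g$ is positive, and its logarithm is concave in $g$. Thus $f\mapsto\arg\max_{g\in Z}F(f,g)$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $f$. This machine is separating, and $Q(f)=1$ by homogeneity.

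Let $B$ be the symmetric bilinear form with $B(g,g)=Q(g)$, and put $\Omega=\sum_{p<q}\omega_{pq}(f)=1+\binom k2\eta$. For any $g\in E$ and small $t>0$, compare $f$ with $(f+tg)/\sqrt{Q(f+tg)}\in Z$. Superadditivity gives

$$\sum_{p<q}\omega_{pq}(f)\log\Big(1+t\frac{\sigma_{pq}(g)}{\sigma_{pq}(f)}\Big)\le\frac\Omega2\log Q(f+tg).$$

Dividing by $t$ and letting $t\downarrow0$, we obtain

$$\sum_{p<q}\omega_{pq}(f)\frac{\sigma_{pq}(g)}{\sigma_{pq}(f)}\le\Omega\, B(f,g).\tag{4.2}$$

Represent $f$ with $\sum_pw^p=0$. Then $B(f,g)=k\sum_pw^{p\top}\nabla g_p$, and therefore

$$B(f,g^{ab})=k(w^a-w^b)^\top u\le k\ell_{ab}(f).$$

Now (4.1) and (4.2) yield, with all quantities evaluated at $f$,

$$\delta\sum_{q\ne a}\frac{\ell_{aq}}{d_{aq}}+\delta\sum_{q\ne b}\frac{\ell_{bq}}{d_{bq}}\le\Omega k\,\ell_{ab}.$$

Keeping only the two terms of the pair $a,b$ gives $d_{ab}\ge2\delta/(\Omega k)$. By the triangle inequality, each of $\sum_{q\ne a}\ell_{aq}$ and $\sum_{q\ne b}\ell_{bq}$ is at least $\max\ell_{pq}$. Since all margins are at most $R/2$, we also get $\ell_{ab}\ge4\delta\max\ell_{pq}/(\Omega kR)$.

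Let $\eta\downarrow0$ along a sequence for which the fixed points converge, and denote the limit again by $f$. It satisfies $Q(f)=1$ and the stated bounds, so it is separating. For every separating $g$, the limit of (4.2) reads

$$\sum_{p<q}\ell_{pq}(f)\ell_{pq}(g)\frac{d_{pq}(g)}{d_{pq}(f)}\le B(f,g)\le\sum_{p<q}\ell_{pq}(f)\ell_{pq}(g).\tag{4.3}$$

Hence $d(g)\ge d(f)$ implies $d(g)=d(f)$, so $f$ is Pareto optimal.

Finally, the left side of (4.3) equals $\sum\ell_{pq}(f)^2\sigma_{pq}(g)/\sigma_{pq}(f)$. If $\sigma_{pq}(g)\ge\sigma_{pq}(f)$ for all pairs, then $1\le B(f,g)\le\sqrt{Q(g)}$. □

The last assertion says that the standard quadratic program gives a Pareto optimal solution once its right-hand sides are suitably chosen for each pair.

**Corollary 4.2.** *If the patterns are affinely independent, then* (M1) *has a Pareto optimal solution. The same holds for distinct patterns in the feature space of a strictly positive definite kernel, such as the Gaussian kernel.*

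*Proof.* For every $a\neq b$, some affine function equals $1$ on $X_a$, $-1$ on $X_b$ and $0$ on the other patterns. So Theorem 4.1 applies. In the kernel case the feature vectors are linearly independent. We may work in their span, because projecting the weights onto it preserves every $\sigma_{pq}$ and increases no $\ell_{pq}$. □

### 4.2 Open Sets of Data without Solutions

We now derive a necessary condition for a machine to be anchored. It extends the familiar fact that, for a binary SVM, the convex hulls of the projected support vectors of the two classes intersect [1].

Suppose that $k\ge3$, that $X_k=\{0\}$, and that some linear function is positive on all other patterns. For a separating machine $f$, put $\gamma_p=d_{pk}(f)$ and choose $r<k$ with $\gamma_r$ maximal. Let $v=v(f)$ be the shortest vector satisfying

$$v^\top x\ge\gamma_p+\gamma_r\qquad(x\in X_p,\ p<k).\tag{4.4}$$

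The optimality conditions give a representation

$$v=\sum_{p<k}\lambda_p\bar x^p,\qquad \lambda_p\ge0,\quad\bar x^p\in\operatorname{conv}X_p,\quad v^\top\bar x^p=\gamma_p+\gamma_r\ \text{ if }\lambda_p>0.\tag{4.5}$$

**Lemma 4.3.** *Let $f$ be anchored, and put $z^p=\bar x^p-\gamma_pv/\|v\|^2$ for any representation* (4.5). *Then some $p\ne r$ has $\lambda_p>0$ and $(f_p-f_r)(z^p)>0$. For this $p$,*

$$\min_{X_p}v^\top x=\gamma_p+\gamma_r\le2\gamma_r\le\min_{X_r}v^\top x.\tag{4.6}$$

*Proof.* If $\|v\|\le1$, the coarse machine with $g_k=0$ and $g_p(x)=v^\top x-\gamma_r$ for $p<k$ belongs to $C(d(f))$. Hence $\|v\|>1$. The distance from $z^p$ to $\bar x^p$ is therefore less than $\gamma_p$, so $(f_p-f_k)(z^p)>0$.

The point $\bar z=\sum\lambda_pz^p/\sum\lambda_p$ is a multiple of $v$ and satisfies $v^\top\bar z=\gamma_r$. Thus $\|\bar z\|<\gamma_r$, which gives $(f_k-f_r)(\bar z)>0$. Adding these inequalities with the weights $\lambda_p$ yields

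$$\sum_{p<k}\lambda_p(f_p-f_r)(z^p)>0.$$

Some term is positive. For it, (4.6) follows from (4.4) and (4.5). □

**Theorem 4.4.** *For every $k\ge3$ and $n\ge2$, there is a nonempty open set of separable data in $\mathbb R^n$, with $k$ classes and $(k-2)n+2$ patterns, for which* (M1) *has no Pareto optimal solution.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors, and put

$$Y=\{\mathbf e_2-\mathbf e_1,\ \dots,\ \mathbf e_n-\mathbf e_1,\ n\mathbf e_1-\mathbf e_2-\dots-\mathbf e_n\}.$$

This is a basis whose sum is $\mathbf e_1$. For $p<k$, let $Y_p=(k-1-p)Y$, so that $Y_{k-1}=\{0\}$. Define the data $D(M)$ by

$$X_p=Y_p+M\mathbf e_1\quad(p<k),\qquad X_k=\{0\}.$$

The first $k-1$ classes lie on distinct levels $\psi=\psi_p$ of a linear function $\psi$, so the functions $2\psi_p\psi-\psi_p^2$ separate them. For large $M$, some affine function is positive at $0$ and negative on all these classes, and a large multiple of it serves as $f_k$. Thus $D(M)$ and all nearby data are separable.

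We claim that, for large $M$, no data sufficiently near $D(M)$ admit an anchored machine. Otherwise there are $M_j\to\infty$ and data within $1/j$ of $D(M_j)$ with anchored machines. Translate the data so that $X_k=\{0\}$, apply Lemma 4.3, and pass to a subsequence on which $p$ and $r$ are constant.

By (4.5), $v/\|v\|\to\mathbf e_1$. Divide (4.6) by $\|v\|$, subtract $M_jv^\top\mathbf e_1/\|v\|$ and take the limit. This gives $-(k-1-p)\le-(k-1-r)$, so $p<r$. Also by (4.6),

$$\frac{\gamma_p}{\|v\|}\ge\min_{X_p}\frac{v^\top x}{\|v\|}-\frac12\min_{X_r}\frac{v^\top x}{\|v\|}\longrightarrow\infty.$$

For $x\in X_r$, the difference $x-\bar x^p$ stays bounded. Consequently the direction of $x-z^p$ tends to $\mathbf e_1$.

Let $a$ be a limit point of the normalized gradients of $f_p-f_r$. This function is negative at $x$ and positive at $z^p$, so $a^\top\mathbf e_1\le0$. Since it separates $X_p$ from $X_r$, the function $a^\top y$ is nonnegative on $Y_p-Y_r\supset(r-p)Y$. As $Y$ is a basis with sum $\mathbf e_1$ and $a\neq0$, we get $a^\top\mathbf e_1>0$, a contradiction. The claim and Theorem 3.2 complete the proof. □

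**Corollary 4.5.** *Let $n\ge2$. The following statement is true if and only if $m\le n+1$: for almost every $(x^1,\dots,x^m)\in(\mathbb R^n)^m$, every separable labeling admits a Pareto optimal solution.*

*Proof.* For $m\le n+1$, use Corollary 4.2. For $m\ge n+2$, use the proof of Theorem 4.4 with $k=3$, repeating a pattern of class 1 in $D(M)$ as often as needed. □

To treat explicit data, we need a nonasymptotic form of this argument. We call the data *layered* if $X_k=\{0\}$ and there are nonempty sets $P_p\subset X_p$, $p<k$, with union $P$, such that every $y\in P$ satisfies

- (L1) $y^\top x<y^\top x'$ for $x\in P_p$ and $x'\in(X_p\setminus P_p)\cup X_{p+1}\cup\dots\cup X_{k-1}$;
- (L2) $0<\tfrac34\,y^\top x'\le y^\top x$ for $x,x'\in P$.

Both conditions extend to every nonzero $y\in\operatorname{cone}P$.

**Lemma 4.6.** *Let the data be layered, with $k\ge 3$, and let $f$ be anchored. Then* (4.5) *holds with $\bar x^p\in\operatorname{conv}P_p$. With $\bar y=v/\sum_q\lambda_q$, there is $p<r$ such that $\lambda_p>0$ and*

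$$(f_p-f_r)(\bar x^p-\tfrac14\bar y)>0.$$

*Proof.* The shortest vector satisfying (4.4) for the patterns of $P$ alone lies in $\operatorname{cone}P$. By (L1) it satisfies the other constraints, so it equals $v$. This gives the representation.

Take $p$ from Lemma 4.3. Then $p<r$ by (4.6) and (L1). Put $U=\max_Pv^\top x$. By (L2) and (4.6),

$$\gamma_p=v^\top\bar x^p-\gamma_r\ge\tfrac34U-\tfrac12U=\tfrac14U.$$

Hence $z^p=\bar x^p-\rho\bar y$ with $\rho=\gamma_p/(v^\top\bar y)\ge1/4$. The function $f_p-f_r$ is positive at both $\bar x^p$ and $z^p$, and therefore on the segment between them. □

Example 2 is layered with $P_1=\{(3,1)\}$ and $P_2=\{(4,0)\}$. The point $\bar x^1-\bar y/4$ lies between

$$(2,1)=2(4,0)-(6,-1)\quad\text{and}\quad(\tfrac94,\tfrac34)=\tfrac94(4,0)-\tfrac14(3,1)-(6,-1).$$

These affine relations show that $f_1-f_2$ is negative at both points for every separating $f$. Thus Example 2 has no anchored machine and no Pareto optimal solution.

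Now embed Example 2 in $\mathbb R^3$ and replace $(6,-1,0)$ by $(6,-1,\eta)$ with $\eta>0$. The patterns become affinely independent, so Pareto optimal solutions exist. However, the same argument excludes every machine with $d_{12}>\eta$, since for it $f_1-f_2$ is still positive at $(6,-1,0)$. For small $\eta$, a fixed planar separating machine is therefore weakly dominated by no Pareto optimal solution, and the closedness assumption fails by Theorem 3.3. So Corollary 4.2 cannot be obtained by verifying that assumption.

## 5 Computational Complexity

Throughout this section $k\ge3$ is fixed. The input consists of rational data encoded in binary, and the dimension is part of the input.

### 5.1 A Parametric Nearest Point Problem

We first encode satisfiability in the projection of a moving point onto a simplex. The iterated tent map used below is a standard device in the study of rectifier networks [16].

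**Lemma 5.1.** *Given a formula in conjunctive normal form with $\nu$ variables and $J$ clauses, one can construct in polynomial time affinely independent points $\xi^0,\dots,\xi^N\in\mathbb Q^N$, where $N=3\nu+J+1$, with the following properties.*

*For $\tau\ge0$, let $\xi(\tau)$ be the point of their convex hull nearest to $-\tau\mathbf e_1$. Call $\tau$ active if $\xi^N$ has a positive barycentric coefficient in $\xi(\tau)$. There are continuous functions $s_1(\tau),\dots,s_\nu(\tau)$ such that, if the $i$th variable is declared true when $s_i>1/2$ and its negation is declared true when $s_i<1/2$, then:*

(a) *at every active $\tau$, each clause contains a true literal;*

(b) *every satisfying assignment arises from an active $\tau\in(0,1)$ with all $s_i\neq1/2$.*

*Proof.* Write $a^+=\max\{a,0\}$, and define

$$s_1=(1-\tau)^+,\quad t_i=(2s_i-1)^+,\quad\bar t_i=(1-2s_i)^+,\quad s_{i+1}=(1-t_i-\bar t_i)^+\ \ (i<\nu).$$

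Give the $i$th variable the value $t_i$ and its negation the value $\bar t_i$. For the $j$th clause, let $c_j=(1-2^\nu S_j)^+$, where $S_j$ is the sum of the values of its literals. The last quantity is $(1-2\sum_jc_j)^+$.

List these $N$ quantities in the order of their computation as $\hat\mu_j=L_j(\hat\mu)^+$. Here $L_1=1-\tau$. For $j\ge2$, $L_j$ is an affine function of the preceding quantities, with integer coefficients independent of $\tau$.

If some clause has no true literal, then $L_N(\hat\mu)\le-1$. On the other hand, given a satisfying assignment, start from $s_{\nu+1}=1/2$ and set $s_i=1-s_{i+1}/2$ for a true variable and $s_i=s_{i+1}/2$ for a false one. These values are produced by $\tau=1-s_1\in(0,1)$, and $|2s_i-1|=1-s_{i+1}\ge2^{-\nu}$. Thus all $c_j$ vanish and $L_N(\hat\mu)=1$.

Let $A\ge2$ be an integer bounding the sum of the absolute values of the coefficients of each $L_j$, $j\geq2$, including its constant term. Put

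$$M=(2A)^{N+1},\qquad\epsilon=M^{-2},\qquad\Delta=\Big\{\mu\in\mathbb R^N\ \Big|\ \mu\ge0,\ \sum_j\mu_j\le M\Big\}.$$

Define an affine map $\Xi$ by $\Xi_1(\mu)=\mu_1-1$ and $\Xi_j(\mu)=\epsilon^{j-1}(\mu_j-L_j(\mu))$ for $j\ge2$. It is triangular and invertible. Take $\xi^0=\Xi(0)$ and $\xi^j=\Xi(M\mathbf e_j)$, which have polynomial bit length. Then $\xi(\tau)=\Xi(\mu)$, where $\mu$ minimizes

$$\sum_{j=1}^N\epsilon^{2(j-1)}(\mu_j-L_j(\mu))^2$$

over $\Delta$, and $\tau$ is active exactly when $\mu_N>0$.

The $j$th partial derivative is $2\epsilon^{2(j-1)}(\mu_j-L_j(\mu)-\delta_j)$, where $\delta_j$ collects the terms with indices $i>j$. Since $|\mu_i-L_i(\mu)|\le2AM$ on $\Delta$ for $i\ge2$,

$$|\delta_j|\le2NA^2M\epsilon^2\le M^{-2}.$$

A positive coordinate can always be decreased within $\Delta$, so the minimizer satisfies $\mu_j\le(L_j(\mu)+\delta_j)^+$. By induction $\mu_j\le(2A)^j$, whence $\sum_j\mu_j<M$. The optimality conditions therefore give $\mu_j=(L_j(\mu)+\delta_j)^+$. A second induction shows that

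$$|\mu_j-\hat\mu_j|\le|L_j(\mu)+\delta_j-L_j(\hat\mu)|\le(2A)^jM^{-2}<1.$$

Hence $\mu_N=0$ if $L_N(\hat\mu)\le-1$, and $\mu_N>0$ if $L_N(\hat\mu)=1$. This proves (a) and (b). □

### 5.2 Construction of the Data

We put $X_k=\{0\}$ and build the other classes in three steps.

**Step 1.** Choose an integer $H\ge\max\{2,\|\xi^0\|,\dots,\|\xi^N\|\}$ of polynomial bit length. In $\mathbb R^N\times\mathbb R\times\mathbb R^{k-2}$, put

$$P_1=\{(\xi^j,(4k+1)H,0)\mid0\le j\le N\},$$

$$P_r=\{e^r\},\qquad e^r=(\mathbf e_1,(4k+r)H,\mathbf e_{r-1})\qquad(2\le r<k),$$

and give $P_p$ the label $p$. Let $x^*\in P_1$ correspond to $\xi^N$. The union $P$ of these sets is linearly independent. Hence there is a linear function $\psi$ equal to $\psi_p=1+(k-p)/(4k)$ on each $P_p$.

**Step 2.** For $p<r<k$, $x\in P_p\setminus\{x^*\}$ and $y\in P\setminus\{x^*\}$, put $z=x-y/4$. Then $\psi(z)<1<\psi_r<\psi_p$. Add to class $p$ the pattern

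$$x'=e^r+t(e^r-z),\qquad t=\frac{\psi_p-\psi_r}{\psi_r-\psi(z)}>0.$$

It satisfies $\psi(x')=\psi_p$. Since $e^r$ lies strictly between $x'$ and $z$, every separating machine satisfies

$$(f_p-f_r)(x-\tfrac14y)<0.\tag{5.1}$$

**Step 3.** For each pair $p<q<k$, introduce two new coordinates, with unit vectors $a,a'$. Place $k-1$ equally spaced patterns on the segment from $2e^{k-1}+a$ to $2e^{k-1}+a'$, including its endpoints. Use each of the labels $1,\dots,k-1$ once, giving the labels $p$ and $q$ to the endpoints.

**Lemma 5.2.** *The constructed data are separable and layered.*

*Proof.* The functions $2\psi_p\psi-\psi_p^2$ separate the patterns of Steps 1 and 2. Any affine function on a segment of Step 3 is the restriction of a linear function of its two new coordinates. Adding such functions, we can also separate the patterns on each segment without changing the values at other patterns. Finally, the coordinate containing $H$ is positive on all classes $p<k$, so class $k$ can be separated as in the proof of Theorem 4.4.

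For $y\in P$, let $y_H\ge13H$ denote that coordinate. For $x\in P_p$,

$$\left|\frac{y^\top x}{y_HH}-(4k+p)\right|\le\frac1{13}.$$

This gives (L2), and (L1) for $x'\in P$. A pattern $x'$ of Step 2 satisfies $y^\top x'>y^\top e^r$ for every $y\in P$, because $y^\top(e^r-z)>0$. A pattern of Step 3 satisfies $y^\top x'=2y^\top e^{k-1}$. So (L1) holds for these patterns too. □

**Lemma 5.3.** *Every anchored machine $f$ for these data has $\lambda_1>0$ in the representation of Lemma 4.6, and*

$$\tau(f)=(\lambda_2+\dots+\lambda_{k-1})/\lambda_1$$

*is active. Moreover, $\tau(f)$ is a continuous function of $d(f)$.*

*Proof.* Expand $v$ in the linearly independent set $P$. If the coefficient of $x^*$ were zero, the point $\bar x^p-\bar y/4$ of Lemma 4.6 would be a convex combination of the points in (5.1). This contradicts that lemma. Hence $\lambda_1>0$, and $x^*$ has a positive coefficient in $\bar x^1$.

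Let $\xi$ be the $\mathbb R^N$-component of $\bar x^1$. The corresponding component of $v$ is $\lambda_1(\xi+\tau(f)\mathbf e_1)$. Since $\bar x^1$ minimizes $v^\top x$ on $\operatorname{conv}P_1$,

$$(\xi+\tau(f)\mathbf e_1)^\top(\xi^j-\xi)\ge0\qquad(0\le j\le N).$$

Thus $\xi=\xi(\tau(f))$, and $\tau(f)$ is active.

The solution of the strictly convex quadratic program (4.4) depends continuously on its right-hand side, and the coefficients of $v$ in $P$ depend linearly on $v$. This gives the last assertion. □

**Lemma 5.4.** *For every active $\tau>0$ and all small $\epsilon>0$, there are anchored machines $f^\epsilon$ such that $\tau(f^\epsilon)\to\tau$ as $\epsilon\downarrow0$.*

*Proof.* First, we choose a hyperplane separating class $k$ from the others. Let $\bar x\in\operatorname{conv}P_1$ correspond to $\xi(\tau)$, and put

$$\bar v=\bar x+\tau e^2,\quad u=\frac{\bar v}{\|\bar v\|},\quad s=\tfrac12u^\top e^2,\quad h(x)=u^\top x-s,\quad\beta=h(\bar x).$$

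By (L1) and (L2), $s/2\le\beta<s$. Also $13H(1+\tau)\le\|\bar v\|=u^\top\bar v\le2s(1+\tau)$, so $\beta>2$.

The nearest point property and (L1) show that $h\ge\beta$ on $X_1$, strictly outside $P_1$. Likewise $h\ge s$ on $X_2\cup\dots\cup X_{k-1}$, strictly except at $e^2$, while $h(0)=-s$.

Let $\pi(x)=x-h(x)u$ be the orthogonal projection onto $\{h=0\}$. For any affine function $\kappa$,

$$\frac{d}{d\epsilon}\bigg|_{\epsilon=0}\frac{(h+\epsilon\kappa)(x)}{\|u+\epsilon\nabla\kappa\|}=\kappa(x)-h(x)\,u^\top\nabla\kappa=\kappa(\pi(x)).\tag{5.2}$$

Second, we improve the margins of both pairs $(1,k)$ and $(2,k)$. Let $\phi$ be a separating machine for the classes $1,\dots,k-1$. By construction, there is a linear function $\chi$ equal to $1$ at $x^*$ and $0$ at every other pattern. Since $\tau$ is active and $\beta<\|\bar v\|$,

$$\chi(\pi(\bar x))=\chi(\bar x)(1-\beta/\|\bar v\|)>0.$$

Adding a positive multiple of $\chi$ to $\phi_1$ preserves separation. We may therefore assume that $G=\phi_1-\phi_2$ satisfies $G(\pi(\bar x))>0$.

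The projections of the points of $P_1\cup\{e^2\}$ are affinely independent. Indeed, an affine relation among them expresses a multiple of $\bar v$ as a combination of these points with coefficient sum zero. The coefficients of $\bar v$ sum to $1+\tau$, so linear independence makes the relation trivial.

Consequently, for $0<\eta<G(\pi(\bar x))/(1+\tau)$, there is an affine function $\kappa$ with

$$(\kappa+G)(\pi(x))=\eta\quad(x\in P_1),\qquad\kappa(\pi(e^2))=\eta.$$

Because $\pi(0)=(\pi(\bar x)+\tau\pi(e^2))/(1+\tau)$, we have

$$\kappa(\pi(0))=\eta-\frac{G(\pi(\bar x))}{1+\tau}<0.$$

Define $f^\epsilon_k=0$ and $f^\epsilon_p=h+\epsilon(\kappa+\phi_p-\phi_2)$ for $p<k$. For small $\epsilon>0$ this machine is separating, and (5.2) gives

$$d_{1k}(f^\epsilon)>\beta,\qquad d_{2k}(f^\epsilon)>s,\qquad d_{pk}(f^\epsilon)>2\quad(p<k).\tag{5.3}$$

Third, we show that $f^\epsilon$ is anchored. Suppose that $g\in C(d(f^\epsilon))$ is coarse.

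Assume that $g_p=g_q$ for some $p<q<k$. By Step 3, every other class $r<k$ has a pattern in $\operatorname{conv}(X_p\cup X_q)$. Hence $\sigma_{pr}(g)\le0$, and so $g_r=g_p$. Thus $g$ is given by one hyperplane $u'^\top x=s'$, with $\|u'\|=1$, having the first $k-1$ classes on its positive side. By (5.3),

$$s'>s,\qquad u'^\top\bar x>s'+\beta>u^\top\bar x,\qquad u'^\top e^2>s'+s>u^\top e^2.$$

It follows that $u'^\top\bar v>\|\bar v\|$, which is impossible.

Otherwise, $g_k=g_p$ for one $p<k$, and $g_r\ne g_p$ for every other $r<k$. Fix such an $r$. The function $g_r-g_k=g_r-g_p$ has opposite signs at two patterns of Step 3, with labels $r$ and $p$, at distance $\sqrt2$. Hence $d_{rk}(g)<\sqrt2$, contrary to (5.3). So $f^\epsilon$ is anchored.

Finally, $(d_{pk}(f^\epsilon))_{p<k}\to(\beta,s,\dots,s)$. For these limiting margins, the vector $u$ is feasible for (4.4) and is a positive combination of the tight points $\bar x$ and $e^2$. It is therefore the shortest feasible vector. Hence $v(f^\epsilon)\to u$ and $\tau(f^\epsilon)\to\tau$. □

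### 5.3 NP-completeness

For membership in NP we use a theorem of Grigoriev and Pasechnik [8, Theorem 1.2]. For a fixed number of rational equations of degree at most two, in any number of variables, it computes in polynomial time real univariate representations of points meeting every connected component of the real solution set. Signs of linear functions at these points can be evaluated in polynomial time. We combine this with a guess of the active constraints, in the spirit of Vavasis [17].

**Theorem 5.5.** *For every fixed $k\ge3$, deciding whether* (M1) *has a Pareto optimal solution is NP-complete. It remains NP-hard for data known to be separable.*

*Proof.* By Lemmas 5.1–5.4 and Theorem 3.2, the constructed data admit a Pareto optimal solution exactly when the formula is satisfiable. The construction takes polynomial time, which proves hardness.

For membership, put $E_{ab}=\{g\in E\mid g_a=g_b\}$. By Theorem 3.2, a solution exists if and only if some $\gamma\in\Theta$ satisfies $C(\gamma)\cap E_{ab}=\{0\}$ for all $a<b$.

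For one pair $a<b$, we claim that this condition holds exactly when there are numbers $\alpha_{iq}\ge0$, $q\ne y_i$, and vectors $z^{pq}\in\mathbb R^n$ such that

$$\sum_{i}\sum_{q\ne y_i}\alpha_{iq}(g_{y_i}-g_q)(x^i)=\sum_{p<q}z^{pq\top}(\nabla g_p-\nabla g_q)\qquad(g\in E_{ab}),\tag{5.4}$$

$$\gamma_{pq}\Big(\sum_{y_i=p}\alpha_{iq}+\sum_{y_i=q}\alpha_{ip}\Big)\ge\|z^{pq}\|+1\qquad(p<q).\tag{5.5}$$

For $g\in C(\gamma)\cap E_{ab}$, these relations give $\sum(\|z^{pq}\|+1)\ell_{pq}(g)\le\sum\|z^{pq}\|\ell_{pq}(g)$, so $g=0$.

Conversely, suppose that the intersection is trivial. Map $g\in E_{ab}$ to the numbers $t_{iq}=(g_{y_i}-g_q)(x^i)$ and the vectors $u^{pq}=\nabla g_p-\nabla g_q$, $p<q$. The image is a subspace that meets the closed pointed cone

$$\{(t,u)\mid t_{iq}\ge\gamma_{y_iq}\|u^{y_iq}\|\text{ for all }i,\ q\ne y_i\}$$

only at zero, where pairs of classes are read as unordered. Separating the subspace from a compact base of the cone gives a functional $\sum\alpha_{iq}t_{iq}-\sum z^{pq\top}u^{pq}$ that vanishes on the subspace and is positive on the nonzero points of the cone. Its coefficients $\alpha_{iq}$ are positive, and a suitable multiple satisfies (5.4) and (5.5). This proves the claim.

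Condition (5.4) is a system of linear equations in $\alpha$ and $z$. The condition $\gamma\in\Theta$ says that there are a machine $f$ and numbers $\rho_{pq}\ge1$ with $\sigma_{pq}(f)\ge\rho_{pq}=\gamma_{pq}\ell_{pq}(f)$. Introduce a nonnegative variable for each norm and a variable for each product. Existence then becomes the question whether a polyhedron of polynomial size meets the solution set $V$ of $O(k^4)$ quadratic equations.

If it does, choose a face $F$ of least dimension that meets $V$. Then $V\cap F$ lies in the relative interior of $F$. It is therefore both open and closed in $V\cap\operatorname{aff}F$, and contains a connected component of that set.

The certificate is the list of inequalities tight on $F$. The verifier parametrizes $\operatorname{aff}F$, computes sample points of $V$ in it by [8], and accepts if one of them lies in the polyhedron. For fixed $k$, this takes polynomial time. □

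The same construction shows how disconnected the Pareto set can be.

**Theorem 5.6.** *For every $\nu\ge1$, there are three-class data in dimension $O(\nu)$, with $O(\nu^2)$ patterns, for which both the Pareto set of* (M1) *and its image under $d$ have at least $2^\nu$ connected components.*

*Proof.* Take $k=3$ and the formula whose $i$th clause consists of the $i$th variable and its negation. By Lemmas 5.1(a) and 5.3, the vector

$$\Big(\operatorname{sign}\big(s_i(\tau(f))-\tfrac12\big)\Big)_{i=1}^\nu\in\{-1,1\}^\nu$$

is a locally constant function of $d(f)$ on anchored machines. By Lemmas 5.1(b) and 5.4, it takes all $2^\nu$ values.

For an anchored $f$, Theorem 3.2 gives a Pareto optimal $f^*$ with $d(f^*)\ge d(f)$. Every machine $g$ on the segment joining them is separating and satisfies $C(d(g))\subset C(d(f))$, so it is anchored. Hence $f^*$ has the same sign vector as $f$, and all $2^\nu$ values occur on the Pareto set. □

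## 6 Conclusion

We have studied when the multiobjective SVM maximizing geometric margins has a Pareto optimal solution. Solutions exist for antipodal classes, and in particular for distinct patterns under the Gaussian kernel. In dimension $n\ge2$, one pattern beyond the range of affine independence allows stable nonexistence. For every fixed $k\ge3$, recognizing the data that admit a solution is NP-complete. Admitting tree machines restores existence while adding only limits of attainable margin vectors.

Our reduction uses unbounded dimension and numbers of exponential magnitude, so it does not establish strong NP-hardness. The fixed-point proof of Theorem 4.1 does not provide an efficient algorithm. Whether the problem is strongly NP-hard, and whether the solution of Theorem 4.1 can be approximated in polynomial time, remain open.
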